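# Solving Weighted Partial MaxSAT with Polynomially Many Cores and Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansótegui, Bonet and Levy extended the Fu and Malik algorithm to weighted formulas and proved that the resulting algorithm, WPM1, is correct. We give a variant that is correct and also runs in polynomial time when each SAT call counts as one step, whatever cores the solver returns. For $m$ soft clauses with integer weights, it keeps at most $2m^2$ soft clauses and uses at most as many cores as there are ones in the binary expansions of the weights. We also show that WPM1 itself needs $2^{\Omega(m)}$ clauses on some formulas, for every choice of cores and weight splittings, even with additional hard clauses that preserve all optimal assignments of the working formula. Finally, we give a deterministic core-guided algorithm that uses pseudo-Boolean constraints and makes $O(m\log m)$ SAT calls, however large the weights are.

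## 1 Introduction

In many applications some constraints matter more than others. Weighted Partial MaxSAT expresses this with numerical penalties. These are written in binary, so their sum $W$ can be exponential in the size of the formula. An algorithm that delegates its search to a SAT solver should not pay for $W$, either in the number of calls or in the size of the formulas it builds.

Our starting point is WPM1, the weighted version of the algorithm of Fu and Malik [9]. It is due to Ansótegui, Bonet and Levy [3] and, independently, to Manquinho, Marques-Silva and Planes [12]. It avoids replacing a clause of weight $w$ by $w$ copies, and splits a clause only when a core requires it. The main theorem of [3] states that WPM1 is correct, but gives no bound on its resources.

Badly chosen cores can make WPM1 take $\Omega(W)$ iterations. Stratification repairs the standard example, and it is usually combined with hardening and symmetry breaking [2,4]. Later algorithms, such as PMRES [15] and OLL [14], transform the cores in other ways. The cores and core sequences of these algorithms are analyzed in [1,11,16]. We know of no earlier polynomial bound for an algorithm built on the transformation of WPM1, and of no exponential lower bound that holds for all its runs.

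A different approach bounds the cost with pseudo-Boolean constraints. The core-guided binary search of Heras, Morgado and Marques-Silva [10] needs $O(m+\log W)$ calls for $m$ soft clauses. The preprocessing of Frank and Tardos [8] turns this into $O(m^3)$. For general 0/1 optimization, Deza and Pokutta [6] recently proved that approximate maximum-ratio augmentation makes $O(m^2\log m)$ augmentations, each of which can be implemented by a SAT call.

This paper makes three contributions.

(i) We give formulas on which *every* run of WPM1 ends with $W=2^{\Omega(m)}$ soft clauses, all of weight one. Thus WPM1 builds exactly the expansion that it was designed to avoid. No choice of cores, stratification or hardening that preserves all optimal assignments prevents this (Theorem 1).

(ii) Our main result is that scaling the weights and ordering the copies of each clause makes WPM1 polynomial, relative to the SAT solver and for arbitrary cores. The new algorithm adds only plain clauses and one exactly-one constraint per core (Theorem 2).

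(iii) If pseudo-Boolean constraints are allowed, then $O(m+\min\{\log W,\,m\log m\})$ calls suffice (Theorem 3). To our knowledge, this is the first deterministic weight-independent bound that is nearly linear in $m$.

Several ingredients come from earlier work. Scaling goes back to Edmonds and Karp [7]. It was applied to 0/1 programs in [18], and it appears in MaxSAT as varying resolution [5]. Hardening, and hard clauses that restrict the blocking variables, are used in [2]. Relaxing the first falsified clause is the idea behind PMRES, and our ordered lists resemble the unary counters of OLL. The algorithm in (iii) relaxes clauses on demand as in [10,13], and its analysis uses a lemma of Goemans [17].

## 2 Preliminaries

The input $\varphi$ consists of a set $\varphi_h$ of *hard* clauses and *soft* clauses $(C_1,w_1),\dots,(C_m,w_m)$, with $m\ge2$ and positive integer weights. We write $W=\sum_i w_i$. We let $\ell$ be the bit length of the largest weight, and $B\le m\ell$ the total number of ones in the binary expansions of the weights.

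A *model* of a formula is an assignment that satisfies its hard clauses. Its *cost* is the total weight of the soft clauses that it falsifies. The least cost of a model of $\psi$ is $opt(\psi)$, and the models that attain it are *optimal*. We write $c(I)$ for the cost of $I$ on the input $\varphi$.

A *core* is a set of soft clauses that is unsatisfiable together with the hard clauses. The SAT solver returns a satisfying assignment or a core, and we assume nothing about which one it picks. In running times, a call counts as one step once its formula has been written.

For a linear constraint $\gamma$, $CNF(\gamma)$ denotes a polynomial-size encoding with new auxiliary variables [19]. An assignment extends to one that satisfies $CNF(\gamma)$ if and only if it satisfies $\gamma$. Logarithms are in base 2.

## 3 A Polynomial Weighted Partial MaxSAT Algorithm

We begin with WPM1, because the obstacle that it meets explains the design of the new algorithm. To cover all heuristics for choosing cores at once, we allow its operations in any order.

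**Definition 1.** *A* derivation *starts with the working formula $\varphi$ and $cost=0$, and applies steps of three kinds.*

- Split. *Replace a soft clause $(C,w)$ by $(C,w')$ and $(C,w-w')$, for any real $0<w'<w$.*
- Relax. *Take a core $Q$ whose clauses all have the same weight $\delta$. Add a new blocking variable $b_q$ to each $q\in Q$, add $CNF(\sum_{q\in Q}b_q=1)$ to the hard clauses, and add $\delta$ to $cost$.*
- Harden. *Add any hard clause that is satisfied by all optimal models of the working formula.*

In each iteration, WPM1 obtains a core, splits off its least weight from every heavier clause in it, and relaxes. It stops when all clauses are satisfiable together. Its runs are therefore derivations, with or without stratification or core minimization. The third step includes the hardening of a clause whose weight exceeds the difference between an upper bound and $cost$. In that case we keep the soft copy for counting purposes, which changes the cost of no model.

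Every working formula $\psi$ satisfies
$$cost+opt(\psi)=opt(\varphi). \tag{1}$$
This is essentially Lemma 4 of [3]. Splitting and hardening do not change $opt(\psi)$. Relaxing lowers the cost of a model by at most $\delta$. It can lower it by exactly $\delta$, since every model falsifies a clause of $Q$.

We now define the hard instances. For $n\ge1$, the formula $\varphi_n$ has the $m=2n+1$ unit soft clauses
$$(z,2^n),\qquad (x_k,2^k),\quad (y_k,2^k)\qquad(0\le k<n),$$
so $W=3\cdot2^n-2$. Its hard clauses are

- $\neg z\vee\neg u$, for every variable $u\ne z$;
- $\neg x_k\vee\neg y_k\vee\neg u$, for $u\in\{x_j,y_j\}$ and $j<k$.

We identify an assignment with its set $A$ of true variables, and write $w(A)$ for their total weight.

Every model has $w(A)\le2^n$. If $z\in A$, then $A=\{z\}$. If $z\notin A$ and $A$ contains no pair $\{x_k,y_k\}$, then $w(A)\le2^n-1$. Otherwise, take the largest $k$ with $x_k,y_k\in A$. Then $A$ has no variable of index below $k$, so $w(A)\le 2^{k+1}+\sum_{k<j<n}2^j=2^n$. Since $\{z\}$ is a model, $opt(\varphi_n)=W-2^n$.

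For $0\le k\le n$, a *$k$-selection* is a set that contains exactly one of $x_j,y_j$ for each $k\le j<n$, and nothing else. Its weight is $2^n-2^k$. If $P$ is a $k$-selection and $k\ge1$, then $P\cup\{x_{k-1},y_{k-1}\}$ is an optimal model.

Fix a derivation from $\varphi_n$. A soft clause keeps its identity when it is relaxed, and copies count as different objects. Thus each soft clause *descends* from one original clause. The next definition records which soft clauses remain falsified under the different choices of blocking variables.

**Definition 2.** *The* residues *of an assignment $A$ are sets of soft clauses, defined along the derivation.*

- *Initially, the only residue is the set of soft clauses falsified by $A$.*
- *A split replaces the split clause by its two parts in every residue that contains it.*
- *Hardening changes nothing.*
- *After relaxing $Q$, the residues are the sets $E\setminus\{q\}$, where $E$ was a residue and $q\in E\cap Q$.*

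**Lemma 1.** *At every moment, each residue of $A$ has weight $W-w(A)-cost$ and is the set of soft clauses falsified by some extension of $A$. If $A$ is an optimal model of $\varphi_n$, then $A$ has a residue, and each of its residues meets every core of the working formula.*

PROOF: We use induction on the steps. Splits preserve weights and falsified clauses. When $E$ becomes $E\setminus\{q\}$, we extend the corresponding assignment by making $b_q$ true and the other new blocking variables false, and we satisfy the new cardinality constraint. The weight of the residue falls by $\delta$, and $cost$ grows by $\delta$.

Suppose that $A$ is optimal. Then the extensions remain models. This is clear for splits and relaxations. For hardening, observe that such a model has cost $opt(\varphi_n)-cost$. By (1) it is optimal, so it satisfies the added clause. A model falsifies a clause of every core, so each residue meets every core. In particular, a residue still exists after each relaxation. ■

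The following exchange property is the key to the lower bound.

**Lemma 2.** *Let $A$ be an optimal model of $\varphi_n$, and let $u,v\in A$ be different. At every moment:*

1. *some residue of $A\setminus\{u\}$ contains all the descendants of $u$;*
2. *every residue of $A\setminus\{u,v\}$ is the union of a residue of $A\setminus\{u\}$ and a residue of $A\setminus\{v\}$.*

PROOF: For the first statement, take a residue of $A$, which exists by Lemma 1. Make the same choices of $q$ starting from $A\setminus\{u\}$. No descendant of $u$ is ever removed.

For the second, we prove by induction that every residue $E$ of $A\setminus\{u,v\}$ has a partition $(E_0,E_u,E_v)$ such that
$$E_0,\qquad E_0\cup E_u,\qquad E_0\cup E_v$$
are residues of $A$, $A\setminus\{u\}$ and $A\setminus\{v\}$, respectively. Initially we take $E_u=\{u\}$ and $E_v=\{v\}$. When a clause is split, both parts stay in its class. Hardening changes nothing.

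Suppose that $Q$ is relaxed and $E$ becomes $E\setminus\{q\}$. If $q\in E_0$, we remove it from $E_0$. Otherwise, by symmetry, assume $q\in E_u$. By Lemma 1 there is a clause $q'\in E_0\cap Q$. Take the partition
$$\bigl(E_0\setminus\{q'\},\ (E_u\setminus\{q\})\cup\{q'\},\ E_v\bigr)$$
of $E\setminus\{q\}$. The three sets to be checked are
$$E_0\setminus\{q'\},\qquad (E_0\cup E_u)\setminus\{q\},\qquad (E_0\cup E_v)\setminus\{q'\}.$$
Each is obtained from the corresponding old residue by removing one of its clauses that lies in $Q$. Hence each is a residue. ■

**Theorem 1.** *Let $g\ge0$. If a derivation from $\varphi_n$ reaches $cost\ge opt(\varphi_n)-g$, then its working formula has at least $(3\cdot2^n-2)/(g+1)$ distinct soft clauses, counting the hardened ones. In particular, every run of WPM1 on $\varphi_n$ ends with exactly $W=3\cdot2^n-2$ soft clauses, all of weight one.*

PROOF: Let $D$ be a soft clause of the working formula, descending from $u$. If $u=z$, let $P$ be the $n$-selection $\emptyset$. If $u\in\{x_k,y_k\}$, let $P$ be a $k$-selection that does not contain $u$. In both cases $P\cup\{u\}$ is optimal. By Lemma 2(1), $D$ belongs to a residue of $P$.

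Now suppose that $D$ belongs to a residue of a $k$-selection $P$, with $k\ge1$. Apply Lemma 2(2) to the optimal model $P\cup\{x_{k-1},y_{k-1}\}$. It follows that $D$ belongs to a residue of $P\cup\{x_{k-1}\}$ or of $P\cup\{y_{k-1}\}$. Both sets are $(k-1)$-selections.

Repeating this, we find that $D$ belongs to a residue of a $0$-selection. By Lemma 1, this residue has weight
$$W-(2^n-1)-cost=opt(\varphi_n)+1-cost\le g+1.$$
It is the set of clauses falsified by an assignment, so it contains all the copies of $D$. Their total weight is therefore at most $g+1$. The total soft weight is always $W$, and the bound follows.

WPM1 stops with $cost=opt(\varphi_n)$ by (1), and its weights are positive integers. This gives the last statement. ■

The last statement is tight, since WPM1 never holds more than $W$ soft clauses of positive weight.

The proof relies on the freedom to spend a blocking variable on any falsified clause of a core. Our algorithm, *Ordered WPM1* (OWPM1, Fig. 1), removes part of this freedom.

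The algorithm works in phases, and halves a unit of weight $\Delta$ in each one. The input clause $C_i$ is represented by a list $L_i$ of soft clauses of weight $\Delta$, together with the remainder $(C_i,\,w_i\bmod\Delta)$. *Order clauses* allow a blocking variable to be used on an entry only if the preceding entry was already satisfied. As a result, the falsified entries of a list always form a suffix. The solver then needs to see only the last entry of each list, and all but the last $m-1$ entries can be hardened at the end of a phase.

```
input: hard clauses φ_h, soft clauses (C_1,w_1),…,(C_m,w_m)
if φ_h is unsatisfiable then return UNSAT             Call to the SAT solver
H := φ_h;  cost := 0;  Δ := 2^ℓ;  L_1,…,L_m := empty lists
while Δ > 1 do                                        One phase
    Δ := Δ/2
    for each i do                                     Split
        replace each entry of L_i by two consecutive copies
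        if ⌊w_i/Δ⌋ is odd then append C_i to L_i
    while H ∪ {last(L_i) | L_i is not empty}
          is unsatisfiable do                         Call to the SAT solver
        K := {i | last(L_i) is in the core}
        for each i ∈ K, with L_i = (D_1,…,D_r), do    Relax
            b_{i,1},…,b_{i,r} := new blocking variables
            H := H ∪ {¬b_{i,k} ∨ D_{k−1} | 2 ≤ k ≤ r}   Order clauses
            L_i := (D_1 ∨ b_{i,1},…,D_r ∨ b_{i,r})
        H := H ∪ CNF(sum of the new blocking variables = 1)
        cost := cost + Δ
    for each i do                                     Harden
        move all but the last m−1 entries of L_i to H
return cost
```

**Fig. 1.** The OWPM1 algorithm

Assume that $\varphi_h$ is satisfiable. For a model $I$ of $H$, let $f(I)$ be the number of list entries that it falsifies, and put
$$val(I)=cost+\Delta f(I)+\sum_{i:\ I(C_i)=0}(w_i\bmod\Delta).$$
We will show that the algorithm maintains three invariants.

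- **(a)** Every entry of $L_i$ contains all the literals of $C_i$. A model of $H$ that satisfies an entry also satisfies the preceding one.
- **(b)** $\varphi_h\subseteq H$, and $val(I)\ge c(I)$ for every model $I$ of $H$.
- **(c)** Some model $I$ of $H$ has $val(I)=opt(\varphi)$.

They hold initially, when the lists are empty and $val=c$. For a phase with unit $\Delta$, let $\beta_\Delta$ be the number of indices $i$ for which $\lfloor w_i/\Delta\rfloor$ is odd. The sum of $\beta_\Delta$ over all phases is $B$.

**Lemma 3.** *Halving $\Delta$ and splitting preserves the invariants. A model with $f=0$ before the split has $f\le\beta_\Delta$ after it.*

PROOF: Each entry of weight $2\Delta$ becomes two entries of weight $\Delta$. Also, $w_i\bmod2\Delta$ exceeds $w_i\bmod\Delta$ by $\Delta$ if $C_i$ is appended, and equals it otherwise. Hence $val$ does not change, and (b) and (c) are preserved.

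Two copies of an entry imply each other, and an appended $C_i$ implies every entry of $L_i$. This gives (a). Finally, a model that had $f=0$ can falsify only appended entries, and there are $\beta_\Delta$ of them. ■

**Lemma 4.** *Relaxing preserves the invariants. Moreover, every model $I$ of the old $H$ extends to a model of the new $H$ that falsifies exactly $f(I)-1$ entries.*

PROOF: The model $I$ falsifies the last entry of some $L_i$ with $i\in K$. Let $D_k$ be the first entry of this list that it falsifies. Make $b_{i,k}$ true and the other new blocking variables false. The cardinality constraint can then be satisfied. The order clauses hold, because either $k=1$ or $I$ satisfies $D_{k-1}$. Exactly one falsified entry becomes true. Since $cost$ grows by $\Delta$, this extension has the same value as $I$, which proves (c).

Every model of the new $H$ is a model of the old $H$, and it makes exactly one new blocking variable true. Thus relaxing lowers its value of $f$ by at most one, and does not lower $val$. This proves (b).

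For (a), suppose that a model of the new $H$ satisfies $D_k\vee b_{i,k}$, with $k\ge2$. If it satisfies $D_k$, then it satisfies $D_{k-1}$ by the old invariant. If it satisfies $b_{i,k}$, then it satisfies $D_{k-1}$ by the order clause. In both cases it satisfies $D_{k-1}\vee b_{i,k-1}$. ■

**Lemma 5.** *Hardening preserves the invariants. The assignment $J$ returned by the last call of the phase is a model of the new $H$, and $f(J)=0$.*

PROOF: The assignment $J$ satisfies the last entry of each non-empty list. By (a) it satisfies all the entries, which proves the second statement. By (b),
$$opt(\varphi)\le c(J)\le val(J)<cost+m\Delta.$$

Let $I$ be any model of the old $H$ with $val(I)=opt(\varphi)$. Then $cost+\Delta f(I)<cost+m\Delta$, so $f(I)\le m-1$. Every entry that is moved has at least $m-1$ successors in its list. If $I$ falsified such an entry, then by (a) it would falsify its successors too, giving $f(I)\ge m$. Hence $I$ is a model of the new $H$.

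Moving satisfied entries does not change $val$. Therefore (b) and (c) are preserved, and (a) is immediate. ■

**Theorem 2.** *OWPM1 is correct for Weighted Partial MaxSAT. Whatever the SAT solver returns, it relaxes at most $B$ cores, makes at most $B+\ell+1$ calls, and never holds more than $2m^2$ soft clauses. Its running time, and the size of every formula given to the solver, are polynomial in the length of the input.*

PROOF: The first call handles unsatisfiable hard clauses, so assume that they are satisfiable. By Lemmas 3, 4 and 5, the invariants hold throughout.

Before each phase some model has $f=0$. For the first phase this holds because the lists are empty, and for the others by Lemma 5. After the split, this model has $f\le\beta_\Delta$. By Lemma 4, each core extends it to a model whose value of $f$ is smaller by one. As $f\ge0$, the phase relaxes at most $\beta_\Delta$ cores. Each of the $\ell$ phases has one satisfiable call, so the bounds on cores and calls follow.

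At the end $\Delta=1$, so all the remainders have weight zero. The last model $J$ has $f(J)=0$, and hence $val(J)=cost$. By (b), $opt(\varphi)\le c(J)\le cost$. By (c), $cost\le opt(\varphi)$. Thus the answer is correct and $J$ is optimal.

A list has at most $m-1$ entries before a split, and at most $2m-1$ after it. Together with the $m$ remainders, this gives at most $2m^2$ soft clauses. Each entry is an input clause with at most $B$ blocking variables. Each core adds fewer than $2m^2$ blocking variables, fewer than $2m^2$ order clauses, and one cardinality constraint. Each phase hardens at most $m^2$ entries. Since $B\le m\ell$, all these quantities are polynomial. ■

When all weights are powers of two, $B=m$. We then recover the bound of $m$ cores that holds for the unweighted algorithm of Fu and Malik. In particular, OWPM1 solves $\varphi_n$ with at most $2n+1$ cores. Apart from adding the order clauses, it performs only steps of Definition 1, so Theorem 1 shows that these steps alone cannot achieve its bounds.

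The dependence of the number of calls on the weights can be removed by preprocessing.

**Corollary 1.** *After a polynomial-time change of weights, OWPM1 finds an optimal model with $O(m^4)$ SAT calls.*

PROOF: Frank and Tardos [8] prove the following. Given $w\in\mathbb Q^m$ and a positive integer $N$, one can compute in polynomial time an integer vector $\bar w$ with $\|\bar w\|_\infty\le2^{4m^3}N^{m(m+2)}$, such that $w\cdot a$ and $\bar w\cdot a$ have the same sign for every integer vector $a$ with $\|a\|_1\le N-1$.

Take $N=m+1$. The new weights are positive, they define the same optimal models, and they have $O(m^3)$ bits. Now apply Theorem 2. ■

## 4 Another Weighted Partial MaxSAT Algorithm

OWPM1 never encodes a weighted sum. If we allow such sums, the number of calls can be made nearly linear in $m$. Our second algorithm, GAP (Fig. 2), uses at most one blocking variable per clause, like the unweighted algorithm PM2 of [3].

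The algorithm keeps a model $I$ and an exponent $e$ such that $c(I)-opt(\varphi)<2^e$. It asks the solver to improve $I$ by at least $2^s$, for some $s<e$. Binary search may have to try every exponent. GAP tries only $s=0$ and the exponents suggested by improvements that it has already seen. We will see that there are few of these.

```
input: hard clauses φ_h, soft clauses (C_1,w_1),…,(C_m,w_m)
if φ_h is unsatisfiable then return UNSAT             Call to the SAT solver
I := the model returned by the solver
R := ∅                                                Relaxed clauses
S := {0};  e := ⌊log W⌋ + 1                           Exponents
while e > 0 do
    s := the largest element of S smaller than e
    call the SAT solver on
        φ_h ∪ {C_i | i ∉ R} ∪ {C_i ∨ b_i | i ∈ R}
            ∪ CNF(Σ_{i∈R} w_i b_i ≤ c(I) − 2^s)
    if it returns a model J then
        r := ⌊log(c(I) − c(J))⌋;  I := J
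        if r + 1 = e then e := r else S := S ∪ {r+1}
    else if the core contains clauses C_i with i ∉ R then
        add their indices to R
    else e := s
return c(I)
```

**Fig. 2.** The GAP algorithm

Consider the set
$$T=\{\lfloor\log(w\cdot a)\rfloor \mid a\in\{-1,0,1\}^m,\ w\cdot a>0\}.$$
The algorithm never computes $T$, but every value of $r$ belongs to it. The next lemma is a form of the lemma of Goemans reported by Radzik [17]. We include a standard counting proof.

**Lemma 6.** $|T|=O(\min\{\log W,\ m\log m\})$.

PROOF: The first bound holds because $T\subseteq\{0,\dots,\lfloor\log W\rfloor\}$.

For the second, take every other element of $T$ in increasing order. This gives $p=\lceil|T|/2\rceil$ vectors $a_1,\dots,a_p$ with $w\cdot a_{k+1}>2\,w\cdot a_k>0$. Each number $w\cdot a_k$ exceeds the sum of the preceding ones, so the $2^p$ subset sums of these vectors are all different. In each coordinate, these sums take at most $p+1$ values. Hence $2^p\le(p+1)^m$, and $p=O(m\log m)$. ■

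**Lemma 7.** *GAP maintains $c(I)-opt(\varphi)<2^e$. Every iteration enlarges $R$, or adds a new element to $S$, or decreases $e$.*

PROOF: Initially $c(I)\le W<2^e$. The exponent $s$ exists because $0\in S$ and $e>0$.

Suppose that the solver returns $J$. Every soft clause falsified by $J$ is relaxed and has its blocking variable true, so $c(J)\le c(I)-2^s$. Together with the invariant, this gives
$$2^s\le c(I)-c(J)<2^e,$$
and hence $s\le r\le e-1$. If $r=e-1$, then $c(J)-opt(\varphi)<2^e-2^r=2^r$, so we may decrease $e$ to $r$. Otherwise $s<r+1<e$, and the choice of $s$ shows that $r+1$ was not in $S$. The invariant is preserved because $c(J)<c(I)$.

Suppose now that the solver returns a core. If it contains an unrelaxed clause, then $R$ grows. Otherwise, the hard clauses, the relaxed clauses and the linear constraint are unsatisfiable together. A model of cost at most $c(I)-2^s$ would extend to a solution of all of them, by making $b_i$ true exactly when $C_i$ is false. Thus $c(I)-opt(\varphi)<2^s$, and we may decrease $e$ to $s$. ■

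**Theorem 3.** *GAP is correct for Weighted Partial MaxSAT. Whatever the SAT solver returns, it runs in polynomial time and makes at most*
$$m+3|T|+2=O(m+\min\{\log W,\ m\log m\})$$
*calls.*

PROOF: Write $T+1=\{r+1\mid r\in T\}$. The set $R$ grows at most $m$ times. The elements added to $S$ lie in $T+1$, so $S$ grows at most $|T|$ times. Each new value of $e$ lies in $\{0\}\cup T\cup(T+1)$, so $e$ decreases at most $2|T|+1$ times. Adding the first call, Lemmas 6 and 7 give the bound.

Each formula has polynomial size and is built in polynomial time. At the end $e=0$, so $c(I)-opt(\varphi)<1$. Since costs are integers, $I$ is optimal. ■

This bound is within a logarithmic factor of the best possible for deterministic algorithms that use the hard clauses as a black box. By this we mean that each call conjoins one copy of them with a formula $\chi$ chosen by the algorithm.

To see this, take the soft clauses $(x_i,2^{i-1})$ for $1\le i\le m$. Take hard clauses that express $c(I)\ge t$, for an unknown $t\in\{0,\dots,2^m-1\}$. Let the solver fix, independently of $t$, an assignment of largest cost among those that satisfy $\chi$. It returns this assignment if it exists and has cost at least $t$, and otherwise returns the whole formula as a core. Each call then has at most two possible answers, so $m$ calls are needed in the worst case to determine the optimum $t$.

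## 5 Comparison of the Algorithms

Table 1 collects the worst-case bounds. We have not implemented the new algorithms, and we make no claim about their speed in practice.

**Table 1.** Worst-case bounds. FT denotes the preprocessing of [8].

| Algorithm | SAT calls | Calls in terms of $m$ | Formula size | Encodes weighted sums |
|---|---|---|---|---|
| WPM1 [3] | up to $\Theta(W)$ | no polynomial bound known | exponential in every run on $\varphi_n$ | no |
| OWPM1 | $B+\ell+1$ | $O(m^4)$ with FT | polynomial | no |
| Core-guided binary search [10] | $O(m+\log W)$ | $O(m^3)$ with FT | polynomial | yes |
| GAP | $O(m+\min\{\log W,\ m\log m\})$ | $O(m\log m)$ | polynomial | yes |

Theorem 1 concerns the number of clauses rather than the number of calls. It does not apply to PMRES or OLL, which transform cores differently. Nor does it cover the symmetry-breaking clauses of [2], which can exclude optimal models of the working formula. We do not know whether those clauses can replace our order clauses. We also leave open whether a deterministic polynomial-time algorithm can always manage with $O(m)$ SAT calls.
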